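# Can a Pretraining Distribution Be Too Heavy-Tailed for Task Selection? An Optimal Tail Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed pretraining distributions are thought to help an in-context learner identify unusual tasks, at the price of worse generalization from finitely many pretraining tasks. We ask whether heavier tails always help once this price is removed, and show that they do not. For a Student-$t$ prior $\pi$ with $\nu$ degrees of freedom on $\mathbb R^d$, we determine the worst-case posterior Rényi error of order $\rho$ over Lipschitz task families. With $T$ examples from a task $\theta^*$, its leading term is
$$\max\Big\{\frac{\rho}{1-\rho},\frac d\nu\Big\}\,\frac{\log(1/\pi(\theta^*))}{T}.$$
Under large shifts, the best tail index is therefore $\nu^\star=d(1-\rho)/\rho$, and no prior with a positive density has a better leading term. The effect also occurs in a fixed analytic model, classification by a sinusoid, where we find the sharp context length for identification at every test task and every $\nu$. In that model, tails can be too heavy exactly when the test task is less informative than a typical distant task. For discrete priors we give an exact formula for the worst-case error, and we show that the penalty carries over to next-token prediction.

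## 1 Introduction

In the Bayesian account of in-context learning (ICL), pretraining supplies a prior over tasks and the context updates it (Xie et al., 2022). Whoever curates the pretraining data thus chooses a prior, and needs to know which priors work well on unfamiliar tasks.

Azizian and Hasan (2026) study this choice through the tails of the prior $\pi$. They bound the task-selection error after $T$ examples by
$$\frac{1+\rho}{1-\rho}\,\frac{\log (1/\pi(\theta^*))}{T}+O\Big(\frac{\log T}{T}\Big).\tag{1}$$
For a distant test task $\theta^*$, the first term improves as the tails become heavier. Their generalization bound moves in the opposite direction. This suggests that, given unlimited pretraining data, one should make the tails as heavy as possible.

A heavy tail, however, also gives weight to a very large number of wrong tasks, some of which will fit the context by accident. This leads to our question.

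> *With infinitely many pretraining tasks and exact Bayesian inference, can the prior be too heavy-tailed for task selection? If so, which tail is best?*

We make three contributions.

- **The optimal tail index.** We prove matching upper and lower bounds for Student-$t$ priors (Theorem 1). The error is smallest at $\nu^\star=d(1-\rho)/\rho$, and this prior is minimax to leading order (Theorem 2). For $d=1$ and $\rho=1/2$, it is the Cauchy distribution.
- **An exact formula for discrete priors.** We compute the worst-case error of every discrete prior. We also determine its worst-case prediction error up to universal constants (Theorem 3).
- **A sharp threshold in a fixed model.** For sinusoidal classification, we find the context length at which identification occurs and characterize when it is non-monotone in $\nu$ (Theorem 4).

## 2 Related Work

**Tails of the pretraining distribution.** Chan et al. (2022) and Singh et al. (2023) study skewed pretraining distributions experimentally, and Zhu et al. (2026) vary the tails of the task prior in Bayesian ICL. Azizian and Hasan (2026) attribute the limits of heavy tails to generalization. We use their error measure and exhibit a second mechanism.

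Our results do not contradict (1). That bound assumes that distant tasks rarely fit the context better than the true one, and its remainder depends on $\theta^*$ through this assumption. We do not make the assumption, and our remainder is uniform in $\theta^*$.

**Upper bounds for posteriors.** Summability of a fractional power of the prior is a classical sufficient condition for concentration (Barron and Cover, 1991; Walker, 2004). Our upper bounds combine this fractional-moment method with truncation. The closest quantitative result is Corollary 3.3 of Zhang (2006), which we compare with ours in Table 1. Poland (2008) bounds the cumulative loss of posterior sampling by an "entropy potential" of the prior. Both bounds deteriorate for very heavy tails, but neither gives the sharp coefficient needed to locate the optimum. Agapiou and Castillo (2024) note the difficulty of treating ordinary posteriors under heavy tails, and use tempered posteriors in several models.

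| Result | Coefficient of $\log(1/\pi(\theta^*))/T$ | Remainder uniform in $\theta^*$ | Matching lower bound |
|---|---|---|---|
| Zhang (2006), i.i.d. data | any number above $\frac1{1-\rho}+\frac d\nu$ | yes | no |
| Azizian and Hasan (2026) | $\frac{1+\rho}{1-\rho}$ | no | no |
| Theorem 1 | $\max\{\frac{\rho}{1-\rho},\frac d\nu\}$ | yes | yes |

*Table 1: Task-selection bounds for Student-$t$ priors. The first row is our specialization of Zhang's corollary to cells of diameter $1/T$.*

**Accidental fits.** Our lower bounds build on Barron's counterexample to posterior consistency, in which many wrong densities jointly imitate the true one (Barron et al., 1999). Walker et al. (2005) call this data tracking, and Zhang (2006) gives a related finite-sample example. Bariletto et al. (2025) study consistency in a cosine model and argue that parametric inconsistency is confined to exceptional parameters. Theorem 4 concerns sample size under shift, and finds a penalty on an open set of parameters. Its proof follows the analysis of the random energy model (Derrida, 1981), which Merhav (2010) connected to threshold effects in estimation.

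## 3 Theoretical framework

### 3.1 In-context learning setting

A *task family* assigns to each task $\theta$ a density $p_\theta$ for the context $x=x_{1:T}$. Tokens may be arbitrarily dependent. The family is *i.i.d.* if each $p_\theta$ is the $T$-fold product of a token law $P_\theta$. We write $\Pi(\cdot\mid x)$ for the posterior under the pretraining distribution $\pi$.

Fix $\rho\in(0,1)$ and put $\kappa=\rho/(1-\rho)$. For a test task $\theta^*$, define
$$D(\theta)=-\frac1{1-\rho}\log\int p_\theta^{\rho}\,p_{\theta^*}^{1-\rho},\qquad \mathrm{Err}(\theta^*)=\frac1T\,\mathbb E_{x\sim p_{\theta^*}}\int D(\theta)\,\Pi(d\theta\mid x).$$
This is the error bounded in (1).

**Example 1 (Student-$t$ priors).** For $\nu>0$, let $\pi_\nu(\theta)\propto(1+\|\theta\|^2/\nu)^{-(\nu+d)/2}$ on $\mathbb R^d$. We use only that $\pi_\nu(\theta)$ is within constant factors of $(1+\|\theta\|)^{-(\nu+d)}$. Rescaling the prior, for instance to unit variance, changes none of our leading terms.

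For continuous task spaces, we need a unit in which to measure distances between tasks.

**Assumption 1 (Lipschitz likelihood).** For all $x,\theta,\theta'$,
$$|\log p_\theta(x)-\log p_{\theta'}(x)|\le T\|\theta-\theta'\|.$$

This holds whenever every next-token log-density is 1-Lipschitz in $\theta$.

### 3.2 Worst-case task selection

We allow the test task to be random, so that the conclusion does not rest on one exceptional task.

**Theorem 1 (Sharp task-selection error).** *Let $T\ge1$, $\Delta\in\mathbb R^d$ and $0\le\sigma\le\|\Delta\|/\sqrt d$. Draw $\theta^*$ uniformly from the cube with center $\Delta$ and side $\sigma$. Set*
$$W=(1+\sigma)^d\,\pi_\nu(\Delta),\qquad \ell=T+\log(e+\|\Delta\|).$$
*Under the prior $\pi_\nu$,*
$$T\,\sup\ \mathbb E_{\theta^*}\mathrm{Err}(\theta^*)=\kappa\log\frac1{\pi_\nu(\Delta)}+\Big(\frac d\nu-\kappa\Big)_+\log\frac1W+O(\log\ell).\tag{2}$$
*The supremum is over families satisfying Assumption 1. The same formula holds if it is restricted to such families that are i.i.d. on a finite alphabet. The implied constant depends only on $d,\nu,\rho$.*

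Taking $\sigma=0$ gives the formula in the abstract. The first term of (2) is the coverage term of (1), with its sharp coefficient.

The second term has the following explanation. The prior mass at radius $R$ is about $R^{-\nu}$, which outweighs the test region as long as $R\le W^{-1/\nu}$. There is room for about $R^d$ different tasks at that radius. Suppose each of them predicts a different coincidence of probability about $R^{-d}$. Some of these coincidences occur, and the posterior selects the tasks that predicted them. The selected tasks have divergence of order $d\log R$ from the truth.

For $\sigma=\|\Delta\|^\beta$ with $0\le\beta<1$, the coefficient of $\log\|\Delta\|$ in (2) is
$$\frac d{1-\rho}+(\kappa\nu-d)_+ +(1-\beta)\,d\,\Big(\frac d\nu-\kappa\Big)_+ .$$
For every such $\beta$, it diverges as $\nu\to0$ and as $\nu\to\infty$. Its unique minimizer is
$$\nu^\star=\frac{d(1-\rho)}{\rho}.$$
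For $\rho=1/2$ this is $\nu^\star=d$. In dimension at least three, a prior with finite variance can therefore already be too heavy.

Leaving the Student-$t$ family does not help.

**Theorem 2 (Optimality among priors).** *Let $\pi$ have a positive density on $\mathbb R^d$, let $R\ge1$, and set $\ell=T+\log(e+R)$. There are an i.i.d. family satisfying Assumption 1 and a task with $\|\theta^*\|\le R$ such that*
$$T\,\mathrm{Err}(\theta^*)\ge\frac d{1-\rho}\log R-C_{d,\rho}\log\ell .$$

By Theorem 1, the single prior $\pi_{\nu^\star}$ attains this bound up to $O(\log \ell)$, simultaneously for all $R$ and $T$.

> **Takeaway 1:** *Heavier tails improve worst-case task selection until $\nu$ reaches $\nu^\star$, and worsen it afterwards.*

### 3.3 Discrete priors and prediction

Now let the task space be countable, with all prior masses positive. Index the tasks other than $\theta^*$ by $j$, and let $a_j=\pi(j)/\pi(\theta^*)$. For an i.i.d. family, let $\widehat P$ be the posterior predictive law of token $T+1$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

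**Theorem 3 (Discrete priors).** *For every $T\ge1$, the following hold.*

*(i) The supremum over all task families is*
$$T\sup\mathrm{Err}(\theta^*)=\sup\ \sum_j\frac{g_jm_j}{g_j+m_j}\Big(\log\frac1{g_j}+\kappa\log\frac{a_j}{m_j}\Big),$$
*where $g_j\ge0$, $\sum_jg_j\le1$ and $0\le m_j\le a_j$.*

*(ii) Define*
$$\Phi_T=\sup\Big\{\sum_jb_j\min\Big(1,\frac1T\log\frac{a_j}{b_j^2}\Big):\ 0\le b_j\le a_j,\ \sum_jb_j\le1\Big\}.$$
*The supremum over i.i.d. families satisfies*
$$\Phi_T/100\le\sup\,\mathbb E H^2(P_{\theta^*},\widehat P)\le2\Phi_T.$$

*Terms with $g_jm_j=0$ or $b_j=0$ are read as zero.*

**Example 2 (Zipf priors).** Let $\pi(j)\propto j^{-(1+\nu)}$ on the positive integers, with $0<\nu\le1$, and let $\theta^*=k\ge2$. Put $K=\lceil(k^{1+\nu}/\nu)^{1/\nu}\rceil$ and $b_j=a_j\mathbf 1\{j>K\}$. Comparison with an integral gives $1/3\le\sum_j b_j\le1$. Also $\log(1/a_j)\ge\nu^{-1}\log(k/\nu)$ for $j>K$. The worst-case prediction error at the final step is therefore at least
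$$\frac1{300}\min\Big\{1,\frac{\log(k/\nu)}{\nu T}\Big\}.$$
In contrast, the error averaged over the first $T$ predictions is always at most $\log(1/\pi(k))/T\le3\log(k/\nu)/T$, by the standard cumulative bound (Barron, 1998).

> **Takeaway 2:** *The factor $1/\nu$ also affects the final prediction, although time-averaged guarantees do not show it.*

## 4 Validation on a Solvable Model

The extremal families above depend on the prior and on $T$. We now consider one that does not.

Fix $r\in(0,1/2]$. Tokens are i.i.d. pairs $(q,y)$, where $q$ is uniform on the unit ball of $\mathbb R^d$ and
$$P_\theta(y\mid q)=\tfrac12\big(1+ry\sin\langle\theta,q\rangle\big),\qquad y\in\{-1,1\}.$$
This family is identifiable and satisfies Assumption 1. We fix the test task $\theta^*$ and model the shift by using the prior $\pi_\nu(\cdot-\Delta)$. With $U$ uniform on the circle, define
$$\psi(s)=\log\mathbb E(1+r\sin U)^s,\qquad I=\mathrm{KL}(P_{\theta^*}\|P_0),\qquad \mathcal E(s)=sI-\psi(s).$$
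The function $\psi$ is strictly convex and vanishes at $0$ and $1$. Hence $\mathcal E>0$ on $(0,1)$.

**Theorem 4 (Sharp context length).** *Fix $\theta^*\in\mathbb R^d$, $\nu>0$ and $\varepsilon\in(0,1)$. Let*
$$T^\star=\frac{d\log\|\Delta\|}{\mathcal E\big(d/(d+\nu)\big)}.$$
*As $\|\Delta\|\to\infty$:*

*(i) If $T\ge(1+\varepsilon)T^\star$, then $\mathrm{Err}(\theta^*)\to0$.*

*(ii) If $T\le(1-\varepsilon)T^\star$, then the posterior mass of every fixed bounded set tends to zero in probability, and*
$$\liminf\mathrm{Err}(\theta^*)\ge-\psi(\rho)/(1-\rho)>0.$$

Since $\mathcal E$ is strictly concave and $\mathcal E'(0)>0$, there are two regimes. They are separated by $\psi'(1)$, which is the limit of $\mathrm{KL}(P_\theta\|P_0)$ as $\|\theta\|\to\infty$.

- If $I\ge\psi'(1)$, heavier tails always shorten the required context.
- If $I<\psi'(1)$, there is a unique optimal $\nu$, given by $\psi'(d/(d+\nu))=I$. Heavier tails than this lengthen the required context.

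The second regime is an open set of tasks containing $\theta^*=0$. For $\theta^*=0$ and $r=1/2$, the series $e^{\psi(s)}=\sum_k\binom s{2k}\binom{2k}k(r/2)^{2k}$ gives the following rounded values.

| $\nu/d$ | $1/10$ | $1/3$ | $1$ | $3$ | $10$ |
|---|---|---|---|---|---|
| $T^\star/(d\log\lVert\Delta\rVert)$ | 186 | 81 | 60 | 78 | 175 |

In dimension 30, for instance, the prior with $\nu=3$ asymptotically needs about three times as many examples as the prior with $\nu=30$. This is so even though it gives far more mass to the test task.

## 5 Discussion

**Scope.** Theorems 1–3 are worst-case statements, and we do not claim that heavy tails hurt in every model. The mechanism needs many distant tasks that can fit a context by accident. Our continuous priors are isotropic, and products of one-dimensional Student-$t$ laws are not covered.

**Size of the shift.** The leading terms of (2) dominate the remainder when $\log\|\Delta\|$ is large compared with $\log T$. The same restriction applies to (1) for Student-$t$ priors. Theorem 4 is asymptotic in the shift.

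**Trained models.** All our results concern the exact posterior. We have not tested how closely trained transformers follow these predictions.

## 6 Conclusion

Task selection has a tail trade-off of its own, which persists with unlimited pretraining data. A light tail gives too little mass to the test task, while a heavy tail gives too much to accidental fits. In the worst case the two effects balance at $\nu^\star=d(1-\rho)/\rho$. In the sinusoidal model, the same competition determines the required context length to first order.

## Appendix A. Continuous priors

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,\nu,\rho$.

### A.1 Preliminary lemma

Partition $\mathbb R^d$ into cubic cells $C_j$ of diameter $1/T$. Let $w_*$ be the prior mass of the cell containing $\theta^*$, and let $p_\pi=\int p_\theta\,d\pi$.

**Lemma A.1.** *Under Assumption 1, $p_\pi\ge e^{-1}w_*p_{\theta^*}$. Moreover, for every $\theta_j\in C_j$,*
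$$\mathbb E\,\Pi(C_j\mid x)\le\big(e^2\pi(C_j)/w_*\big)^\rho\, e^{-(1-\rho)D(\theta_j)}.$$

*Proof.* Likelihoods within a cell differ by a factor of at most $e$. This gives the first claim, and also $\Pi(C_j\mid x)\le e^2\pi(C_j)p_{\theta_j}/(w_*p_{\theta^*})$. Apply $\min(1,z)\le z^\rho$ and take expectations. ∎

### A.2 Upper bound in Theorem 1

Write $\pi=\pi_\nu$. Throughout the test cube, $w_*\ge cT^{-d}\pi(\Delta)$. Let $\bar p=\mathbb E_{\theta^*}p_{\theta^*}$. Then
$$p_\pi\ge W'\bar p,\qquad\text{where } W'=cT^{-d}W\le1 .$$
For $\sigma\le1$ this follows from Lemma A.1. For $\sigma>1$, restrict the integral defining $p_\pi$ to the test cube.

Let $R\ge1$. Averaged over $\theta^*$ and $x$, the posterior mass outside $B(0,R)$ is
$$\int\frac{\bar p}{p_\pi}\int_{\|\theta\|>R}p_\theta\,d\pi\ \le\ \frac{CR^{-\nu}}{W'}.$$
Put $\gamma=(d-\rho(\nu+d))_+$. The cells meeting $B(0,R)$ satisfy
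$$\sum_j\pi(C_j)^\rho\le CT^d\int_{\|\theta\|\le R+1}(1+\|\theta\|)^{-\rho(\nu+d)}d\theta\le CT^dR^\gamma\log(eR).$$
Apply Lemma A.1 to each such cell that contains a point with $D>u$. This gives
$$\mathbb E\,\Pi(D>u\mid x)\le \frac{CR^{-\nu}}{W'}+CT^{2d}\pi(\Delta)^{-\rho}R^\gamma\log(eR)\,e^{-(1-\rho)u}.\tag{3}$$

Set
$$R_0=(W')^{-1/\nu},\qquad u_0=\frac{\log\big(T^{2d}\pi(\Delta)^{-\rho}R_0^\gamma\log(eR_0)\big)}{1-\rho},\qquad \xi=\frac{1-\rho}{2(d+1)}.$$
For $v\ge0$, use (3) with $u=u_0+v$ and $R=R_0e^{\xi v}$. Since $R^\gamma\log(eR)\le R_0^\gamma\log(eR_0)e^{(d+1)\xi v}$, its right side is at most $Ce^{-\nu\xi v}+Ce^{-(1-\rho)v/2}$. Integrating over $v$ gives $T\,\mathbb E\,\mathrm{Err}\le u_0+C$.

Finally, $\gamma/(\nu(1-\rho))=(d/\nu-\kappa)_+$, so $u_0$ has the form (2). ∎

### A.3 Template lower bound

**Lemma A.2.** *For every $A\ge1$ there are constants $C_0,C\ge1$, depending only on $A$ and $\rho$, with the following property. Let $\ell\ge\max(T,2)$ and $M=C_0\ell$. Define the core of a cube as its set of points at distance at least $4M$ from its complement.*

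*Take $m\ge1$ "test" cubes and $n$ "decoy" cubes with disjoint interiors. Suppose that each test cube has prior mass at most $w>0$, that each decoy core has prior mass at least $\alpha$, and that*
$$n\ge2\ell,\qquad n\alpha\ge2\ell mw,\qquad\max\{m,n,\alpha/w\}\le e^{A\ell}.$$
*Then there is an i.i.d. family on a finite alphabet, satisfying Assumption 1, such that for every $\theta^*$ in a test core,*
$$T\,\mathrm{Err}(\theta^*)\ge u-C\log\ell,\qquad\text{where } u=\log n+\kappa\log(n\alpha/w).$$

*Proof.* Note that $0\le u\le(1+2\kappa)A\ell$. Define
$$p=\frac\ell n,\qquad p'=\frac1{2m},\qquad\delta=\frac{\ell mw}{n\alpha}.$$
All three lie in $[e^{-2A\ell},1/2]$. For $z$ in this interval, let $\epsilon(z)=1-z^{1/T}$. A bit that is on with probability $\epsilon(z)$ stays off for all $T$ tokens with probability $z$. We have $1/(2T)\le\epsilon(z)\le1-e^{-2A\ell}$.

Let $\eta=1/(1+e^M)$ and $\lambda=\min(\rho,1-\rho)$. Choose $C_0$ so large that every $\epsilon(z)$ has logit in $[-M,M]$, and
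$$T\eta^\lambda\le e^{-2A\ell},\qquad T\eta\le1/\ell,\qquad\lambda M-\log2\ge(1+2\kappa)A\ell.\tag{4}$$

*Step 1: the family.* A token consists of independent bits: one for each cube, and an extra bit labeled $0$. Under a reference law $P_{\rm ref}$, decoy bits are on with probability $\epsilon(p)$, test bits with probability $\epsilon(p')$, and bit $0$ with probability $\eta$.

For $\theta$ outside the cubes, $P_\theta$ agrees with $P_{\rm ref}$ except that bit $0$ has logit $M$. Inside a cube $Q$, let $t$ be the distance from $\theta$ to the complement of $Q$, and modify this law as follows.

- For $t\in[0,2M]$, the logit of bit $Q$ decreases at unit speed in $t$ until it reaches $-M$.
- For $t\in[2M,4M]$, the logit of bit $0$ decreases at unit speed until its probability reaches $\eta$ if $Q$ is a test cube, or $\epsilon(\delta)$ if $Q$ is a decoy.

The law is constant on each core. Only one logit moves at a time, so the logit vector is 1-Lipschitz from $\mathbb R^d$ to $\ell^1$. Bernoulli log-probabilities are 1-Lipschitz in the logit, so Assumption 1 holds.

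Fix $\theta^*$ in the core of a test cube $Q^*$.

*Step 2: every task outside the test cubes has large divergence.* The integral defining $D(\theta)$ factors over bits and tokens, and each factor is at most one. If bit $0$ has logit $M$ under $\theta$, its factor is at most $2\eta^\lambda$. Then $D(\theta)\ge u$ by (4).

Otherwise, $\theta$ lies at depth greater than $2M$ in a decoy $Q$. The per-token factors of bits $Q$, $Q^*$ and $0$ are at most
$$p^{(1-\rho)/T}+\eta^\lambda,\qquad (p')^{\rho/T}+\eta^\lambda,\qquad\delta^{\rho/T}+\eta^\lambda .$$
By (4), their $T$-th powers are at most $ep^{1-\rho}$, $e(p')^\rho$ and $e\delta^\rho$. Hence
$$D(\theta)\ge\log\frac1p+\kappa\log\frac1{p'\delta}-\frac3{1-\rho}\ge u-C\log\ell .$$

*Step 3: the test cubes receive little posterior mass.* Let $L_\theta$ be the likelihood ratio of the context against $P_{\rm ref}$. Expectations are under $\theta^*$.

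If $\theta$ lies in a test cube $Q\ne Q^*$, then $L_\theta$ depends only on bits $Q$ and $0$. On these bits $P_{\theta^*}$ agrees with $P_{\rm ref}$, so $\mathbb EL_\theta=1$. If $\theta\in Q^*$, the factor of bit $Q^*$ is at most $1/p'$ and that of bit $0$ has mean one, so $\mathbb EL_\theta\le2m$. Therefore
$$\mathbb E\int_{\text{test cubes}}L_\theta\,d\pi\le3mw.$$

Say that a decoy *survives* if its bit is never on. The number of survivors is binomial with mean $np=\ell$. By Chebyshev's inequality and (4), with probability at least $1-5/\ell$ there are at least $\ell/2$ survivors and bit $0$ is never on. On this event, $L_\theta=\delta/p$ on every surviving core, so
$$\int L_\theta\,d\pi\ge\frac\ell2\cdot\frac{\alpha\delta}p=\frac{\ell mw}2 .$$
The expected posterior mass of the test cubes is thus at most $5/\ell+6/\ell$. Combining this with Step 2 and $u=O(\ell)$ proves the lemma. ∎

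### A.4 Lower bound in Theorem 1

Let $h=8M\ell$, where $M$ comes from Lemma A.2 and $A=A(d,\nu)$ is specified below. We may assume $\|\Delta\|\ge\ell^{C_2}$ for a large constant $C_2$, since otherwise the right side of (2) is $O(\log\ell)$.

If $\sigma\ge h$, divide the support of $\theta^*$ into congruent test cubes with side in $[h,2h]$. If $\sigma<h$, use one test cube of side $2h$ centered at $\Delta$. In both cases:

- the test cubes lie in the closed ball $B(\Delta,\|\Delta\|/2)$;
- $\theta^*$ lies in a test core with probability at least $1-d/\ell$;
- $m\le(1+\sigma)^d$, and we may take $w=Ch^d\pi_\nu(\Delta)$.

For a large constant $C_1$, choose $R$ with
$$\ell^{C_1}\le R\le\ell^{-C_1}W^{-1/\nu}.\tag{5}$$
Since $W\le C\|\Delta\|^{-\nu}$, this range is nonempty once $C_2$ is large enough.

Place $n\asymp(R/h)^d$ decoy cubes of side $h$ in the half-ball $\{\|\theta\|\le R,\ \langle\theta,\Delta\rangle\le0\}$. They avoid the test cubes. We may take $\alpha=ch^dR^{-(\nu+d)}$, so that $n\alpha\ge cR^{-\nu}$.

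The two inequalities in (5) give $n\ge2\ell$ and $n\alpha\ge2\ell mw$. Each of $m$, $n$ and $\alpha/w$ is at most $(C\|\Delta\|)^C$, with $C$ depending only on $d,\nu$ and not on $h$. This determines $A$.

Lemma A.2 now gives, on the test cores,
$$T\,\mathrm{Err}(\theta^*)\ge\kappa\log\frac1{\pi_\nu(\Delta)}+(d-\kappa\nu)\log R-O(\log\ell).$$
Take the smallest $R$ in (5) if $\kappa\nu\ge d$, and the largest otherwise. The resulting bound has the form (2). It is $O(\ell)$, so averaging over $\theta^*$ loses only $O(1)$. ∎

### A.5 Proof of Theorem 2

Take $A=A(d)$ large and $h=8M\ell$. We may assume that $R$ exceeds a large power of $\ell$, since otherwise the claim is trivial.

Place $n+1\asymp(R/h)^d$ cubes of side $3h$ in $B(0,R)$, and divide each into $3^d$ tiles of side $h$. Let the single test cube be a tile of least prior mass $w$. Let the decoys be the $n$ large cubes that do not contain it.

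Each decoy core contains its central tile, so we may take $\alpha=w$. Lemma A.2 applies with $u=(1+\kappa)\log n$, and $1+\kappa=1/(1-\rho)$. ∎

## Appendix B. Discrete priors

Let $L_j=p_j/p_{\theta^*}$ and $Z=\sum_ja_jL_j$, with expectations taken under $\theta^*$. Then $\mathbb EL_j\le1$ and $\mathbb EL_j^\rho=e^{-(1-\rho)D(j)}$. Also,
$$T\,\mathrm{Err}(\theta^*)=\sum_jb_jD(j),\qquad\text{where } b_j=\mathbb E\frac{a_jL_j}{1+Z}.$$

### B.1 Proof of Theorem 3(i)

For $b_j>0$, let $\mathbb E_j$ denote expectation after reweighting by $a_jL_j/(b_j(1+Z))$. Since $a_jL_j\le Z$,
$$b_j\,\mathbb E_j[1+Z]\le a_j,\qquad\sum_jb_j\,\mathbb E_j[1+Z^{-1}]\le1,\qquad b_j\,\mathbb E_j[Z^\rho+Z^{\rho-1}]\le a_j^\rho\,\mathbb EL_j^\rho .$$
The first two bounds show that $z_j=\exp\mathbb E_j\log Z$ is positive and finite. Define
$$m_j=b_j(1+z_j),\qquad g_j=b_j(1+z_j^{-1}).$$
All three integrands above are convex functions of $\log Z$. Jensen's inequality therefore gives $m_j\le a_j$, $\sum_j g_j\le1$, and
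$$m_j^\rho g_j^{1-\rho}=b_j(z_j^\rho+z_j^{\rho-1})\le a_j^\rho e^{-(1-\rho)D(j)}.$$
Thus $D(j)\le\log(1/g_j)+\kappa\log(a_j/m_j)$. Since $b_j=g_jm_j/(g_j+m_j)$, the upper bound follows.

Conversely, fix a feasible pair $(g,m)$. Under $\theta^*$, let the first token equal $j$ with probability $g_j$, and a symbol $\circ$ with the remaining probability. Under task $j$, let it equal $j$ with probability $m_j/a_j$, and a different symbol $\dagger$ otherwise. Let all later tokens be constant.

After token $j$ is observed, task $j$ has posterior mass $m_j/(g_j+m_j)$. Its divergence is exactly $\log(1/g_j)+\kappa\log(a_j/m_j)$. This family attains the displayed sum. ∎

### B.2 Proof of Theorem 3(ii)

Take $\rho=1/2$. For an i.i.d. family, $H^2(P_{\theta^*},P_j)=2(1-e^{-D(j)/(2T)})$, and so
$$\tfrac34\min(1,D(j)/T)\le H^2(P_{\theta^*},P_j)\le2\min(1,D(j)/T).\tag{6}$$

The expected posterior masses satisfy $b_j\le a_j$, $\sum_j b_j\le1$ and $b_j\le\mathbb E(a_jL_j)^{1/2}$. The last inequality says that $D(j)\le\log(a_j/b_j^2)$. Convexity of $H^2$ and (6) give the upper bound.

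For the lower bound, fix any feasible vector $b$. Under $\theta^*$, a token is a vector of independent bits, with bit $j$ off with probability $(b_j/2)^{1/T}$. With probability $(b_j/(2a_j))^{1/T}$, task $j$ emits such a vector conditioned on bit $j$ being off. Otherwise it emits a new symbol $\dagger$.

Then $a_jL_j$ is the indicator that bit $j$ is never on, and $D(j)=\log(4a_j/b_j^2)$. These events are independent and have probabilities $b_j/2$. With probability at least $b_j/4$, only the $j$-th occurs, and in that case $\widehat P=(P_{\theta^*}+P_j)/2$.

For $f,g\ge0$, we have $|\sqrt f-\sqrt{(f+g)/2}|\ge|\sqrt f-\sqrt g|/4$. Together with (6), this yields
$$\mathbb EH^2(P_{\theta^*},\widehat P)\ge\frac14\cdot\frac1{16}\cdot\frac34\sum_jb_j\min\Big(1,\frac1T\log\frac{a_j}{b_j^2}\Big).$$
Take the supremum over $b$ and use $3/256>1/100$. ∎

## Appendix C. The sinusoidal model

Constants may now also depend on $r$ and $\theta^*$, and expectations are under $\theta^*$. Write $\pi=\pi_\nu(\cdot-\Delta)$ and $s=d/(d+\nu)$. Define
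$$z_\theta=y\sin\langle\theta,q\rangle,\qquad L_\theta=\prod_{t=1}^T(1+rz_{\theta,t}),$$
where $z_{\theta,t}$ is the value of $z_\theta$ at token $t$. As $T\to\infty$, we have $T^{-1}\log L_{\theta^*}\to I$ in probability.

### C.1 Preliminary lemmas

Call a pair $(\theta,\theta')$ *resonant* if $\|a\theta+b\theta'\|<T^2$ for some integers $(a,b)\ne(0,0)$ with $|a|,|b|\le T$.

**Lemma C.1.** *Let $F$ be smooth on $[-1,1]$ and let $\bar F=\mathbb EF(\sin U)$. Then $\mathbb EF(z_\theta)=\bar F+O(1/\|\theta\|)$. Uniformly over non-resonant pairs,*
$$\mathbb E[F(z_\theta)F(z_{\theta'})]=\bar F^2+O(T^{-2}).$$

*Proof.* The one-dimensional marginal of the uniform law on the ball has a density of bounded variation. The characteristic function of this uniform law is therefore $O(1/(1+\|v\|))$ at frequency $v$. Conditioning on $y$ multiplies the density of $q$ by $1+ry\sin\langle\theta^*,q\rangle$, so the conditional characteristic function $\varphi_y$ obeys the same bound.

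For fixed $y$, expand $F(y\sin u)=\sum_ac_ae^{iau}$. Here $c_0=\bar F$, and the coefficients decay faster than any power. The two conditional expectations are
$$\sum_ac_a\varphi_y(a\theta)\qquad\text{and}\qquad\sum_{a,b}c_ac_b\,\varphi_y(a\theta+b\theta').$$
The first claim follows from the bound on $\varphi_y$. For the second, use that bound on the nonconstant terms with $|a|,|b|\le T$, and the decay of the coefficients on the rest. ∎

**Lemma C.2.** *For every $\xi>0$, with probability tending to one as $T\to\infty$, uniformly in $\Delta$,*
$$\int L_\theta\,d\pi\ge c\exp\big(T(\psi(s)-3\xi)/s\big).$$

*Proof.* Let $J=s\psi'(s)-\psi(s)>0$, and define $R$ by $R^d=e^{T(J+2\xi)}$. For large $T$, the set $\Omega=B(\Delta,R)\setminus B(0,T^2)$ has volume at least $cR^d$. Put
$$Z_\theta=L_\theta^se^{-T\psi(s)},\qquad G_\theta=\{|\log L_\theta-T\psi'(s)|\le\xi T\},\qquad Y=\frac1{|\Omega|}\int_\Omega Z_\theta\mathbf 1_{G_\theta}\,d\theta .$$

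By Lemma C.1, $\mathbb EZ_\theta=1+O(1/T)$ on $\Omega$. After reweighting by $Z_\theta/\mathbb EZ_\theta$, the summands of $\log L_\theta$ remain i.i.d. and bounded. By the same lemma, their mean is $\psi'(s)+O(T^{-2})$. Chebyshev's inequality then gives $\mathbb EY=1+o(1)$.

For non-resonant pairs, Lemma C.1 gives $\mathbb E[Z_\theta Z_{\theta'}]=1+O(1/T)$. Resonance within $\Omega$ requires $b\neq0$. For given $\theta,a,b$, it confines $\theta'$ to a ball of radius at most $T^2$. Hence resonant pairs form a fraction at most $CT^{2+2d}R^{-d}$ of $\Omega^2$. Since $Z_\theta\le e^{T(J+\xi)}$ on $G_\theta$,
$$\mathbb EY^2\le1+o(1)+CT^{2+2d}R^{-d}e^{T(J+\xi)}=1+o(1).$$
Thus $Y\to1$ in probability.

On $\Omega$, the prior density is at least $cR^{-(\nu+d)}$. Using $L_\theta=Z_\theta e^{T\psi(s)}L_\theta^{1-s}$, we obtain
$$\int L_\theta\,d\pi\ge cR^{-\nu}\,Y\exp\big(T[\psi(s)+(1-s)(\psi'(s)-\xi)]\big).$$
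Now $\nu\log R=\frac{1-s}sT(J+2\xi)$, so the terms in $\psi'(s)$ cancel. The remaining exponent is
$$T\big[\psi(s)/s-(1-s)(1+2/s)\xi\big]\ge T(\psi(s)-3\xi)/s.\qquad∎$$

### C.2 Proof of Theorem 4

*(i) Above the threshold.* Here $T\to\infty$. Fix a small $\xi>0$, and choose $s'\in(s,1)$ with $\psi(s')/s'\le\psi(s)/s+\xi$. By Lemma C.1, there is $K>\|\theta^*\|$ such that
$$\mathbb E(1+rz_\theta)^{s'}\le e^{\psi(s')+s'\xi}\qquad\text{whenever }\|\theta\|>K.$$

Let $N=\int_{\|\theta\|>K}L_\theta\,d\pi$. In each cell meeting this region, choose $\theta_j$ with $\|\theta_j\|>K$. Then $N\le e\sum_j\pi(C_j)L_{\theta_j}$. Because $s'(\nu+d)>d$, we have $\sum_j\pi(C_j)^{s'}\le CT^d$. Subadditivity of $z\mapsto z^{s'}$ gives
$$\mathbb EN^{s'}\le CT^de^{T(\psi(s')+s'\xi)}.$$

By Markov's inequality and Lemma A.1, with probability tending to one,
$$N\le e^{T(\psi(s)/s+3\xi)},\qquad\int L_\theta\,d\pi\ge cT^{-d}\|\Delta\|^{-d/s}e^{T(I-\xi)}.$$
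Since $d\log\|\Delta\|\le T\mathcal E(s)/(1+\varepsilon)$, the ratio of these quantities is at most
$$CT^d\exp\Big(T\Big[4\xi-\frac{\varepsilon\,\mathcal E(s)}{(1+\varepsilon)s}\Big]\Big).$$
This tends to zero for small $\xi$.

Now fix $\zeta>0$. The compact set $\{\|\theta\|\le K,\ \|\theta-\theta^*\|\ge\zeta\}$ meets $O(T^d)$ cells, each with $\pi(C_j)/w_*=O(1)$. On this set, $D/T$ is bounded away from zero by continuity and identifiability. Lemma A.1 shows that its posterior mass tends to zero.

The posterior therefore concentrates at $\theta^*$. The function $D/T$ does not depend on $T$, is bounded and continuous, and vanishes at $\theta^*$. Hence $\mathrm{Err}(\theta^*)\to0$.

*(ii) Below the threshold.* Let $B$ be a bounded set, so that $\pi(B)\le C_B\|\Delta\|^{-d/s}$. Passing to subsequences, we may assume that $T$ is bounded or that $T\to\infty$. In the first case, the likelihood is bounded above and below, so $\Pi(B\mid x)\to0$.

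In the second case, note that $\int_B(L_\theta/L_{\theta^*})\,d\pi$ has mean $\pi(B)$. With probability tending to one,
$$\int_BL_\theta\,d\pi\le\|\Delta\|^{-d/s}e^{T(I+2\xi)}.$$
Combine this with Lemma C.2 and $d\log\|\Delta\|\ge T\mathcal E(s)/(1-\varepsilon)$. We obtain
$$\Pi(B\mid x)\le C\exp\Big(T\Big[2\xi+\frac{3\xi}s-\frac{\varepsilon\,\mathcal E(s)}{(1-\varepsilon)s}\Big]\Big),$$
which tends to zero for small $\xi$.

Finally, the Fourier expansion in Lemma C.1 and the Riemann–Lebesgue lemma give, as $\|\theta\|\to\infty$,
$$\mathbb E_{P_0}\big[(1+rz_\theta)^\rho(1+rz_{\theta^*})^{1-\rho}\big]\ \longrightarrow\ e^{\psi(\rho)}\,\mathbb E_{P_0}(1+rz_{\theta^*})^{1-\rho}\le e^{\psi(\rho)}.$$
Thus $\liminf_{\|\theta\|\to\infty}D(\theta)/T\ge-\psi(\rho)/(1-\rho)$. Since the posterior leaves every bounded set, the lower bound on $\mathrm{Err}(\theta^*)$ follows. ∎
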